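# Which Time-Varying Variational Inequalities Can Be Tracked?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing tracking guarantees for time-varying strongly monotone variational inequalities rest on a particular model of how the solution moves: slowly, periodically, or by a linear recurrence. For an arbitrary closed class of solution paths and every condition number, we determine the exact dimension-free minimax tracking error with one evaluation per round. Our main result is that the class need not be known. One explicit uncoupled rule tracks every shift-invariant class that any algorithm can track, even a centralized algorithm designed for that class. On the other classes, its error is asymptotically within a factor $1/(1-C^2)$ of the minimax error, where $C$ is the contraction factor of the forward step. This factor is optimal for gradient operators. Finally, a class can be tracked at every condition number, or from noisy evaluations, if and only if its topological entropy is zero. We compute the critical condition numbers of the tent and logistic maps.

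## 1 Introduction and setting.

Hadiji, Sachs and Guzmán (2024), henceforth HSG, identify two kinds of time-varying variational inequalities (VIs) whose solutions can be followed online. Tame problems are tracked by contraction, and periodic problems by aggregating over candidate periods. In a game, this aggregation requires the players to coordinate. HSG ask whether it can be decoupled and what survives under noise.

Behind these questions lies a more basic one. Which motions of the solution can be tracked at all, and how much must the learner know about them?

**Formal setting.** Let $K\subset\mathbb R^m$ be compact and convex, with diameter $D>0$. The domain is $\mathcal Z=K^n$, and we call its $n$ blocks *players*. Norms are Euclidean. A point $Z^\star\in\mathcal Z$ solves $\mathrm{VIP}(F,\mathcal Z)$ if $\langle F(Z^\star),Z-Z^\star\rangle\ge0$ for all $Z\in\mathcal Z$.

Fix $0<\mu<L$, put $\kappa=L/\mu$, and fix one of two families of operators on $\mathbb R^{mn}$.

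| Family | Operators | $\eta$ | $C$ |
|---|---|---|---|
| Monotone | $\mu$-strongly monotone and $L$-Lipschitz | $\mu/L^2$ | $\sqrt{1-\kappa^{-2}}$ |
| Gradient | gradients of $\mu$-strongly convex, $L$-smooth functions | $2/(L+\mu)$ | $(\kappa-1)/(\kappa+1)$ |

In both families, $\mathrm{Id}-\eta F$ is $C$-Lipschitz. An *instance* is any sequence $(F_t)$ from the family, and its solutions are denoted by $Z_t^\star$.

In round $t$, an algorithm plays $Z_t$ and observes only $F_t(Z_t)$. Algorithms are deterministic and Borel. An algorithm is *uncoupled* if player $i$ uses only the $i$-th blocks of the observations. The tracking error is
$$\tau_T=\sum_{t=1}^T\|Z_t-Z_t^\star\|^2 .$$

Each player can compute its own block of the *signal* $g_t=\eta^{-1}\big(Z_t-\mathrm{Proj}_{\mathcal Z}(Z_t-\eta F_t(Z_t))\big)$, which satisfies
$$\|Z_t-\eta g_t-Z_t^\star\|\le C\|Z_t-Z_t^\star\| . \tag{1}$$
If $F_t(Z_t^\star)=0$, as for interior solutions, then the raw signal $g_t=F_t(Z_t)$ also satisfies (1).

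A *class* is a nonempty closed set $X\subset K^{\mathbb N}$. It is *invariant* if $(x_1,x_2,\dots)\in X$ implies $(x_2,x_3,\dots)\in X$. An instance is *in $X$* if each player's solution path belongs to $X$. Let $\tau_T(\mathcal A;X,n)$ be the supremum of the errors of an algorithm $\mathcal A$ on $n$-player instances in $X$.

**Definition 1.1 (Trackable class).** The dimension-free minimax error of $X$ is
$$R_T(X)=\sup_{n\ge1}\ \inf_{\mathcal A}\ \frac1n\,\tau_T(\mathcal A;X,n).$$
The class is *trackable* if $R_T(X)=o(T)$.

The algorithm in this definition may be centralized and may know $X,\mu,L,n$ and $T$. We will express $R_T$ through an object that involves neither operators nor algorithms.

**Definition 1.2 (Experiment).** An *experiment* on $X$ is a random path $x\in X$ together with a filtration $(\mathcal G_t)_{t\ge0}$. Set $x_t^-=\mathbb E[x_t\mid\mathcal G_{t-1}]$ and $x_t^+=\mathbb E[x_t\mid\mathcal G_t]$. The *prediction error* and the *filtering error* are
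$$p_t=\mathbb E\|x_t-x_t^-\|^2,\qquad q_t=\mathbb E\|x_t-x_t^+\|^2,$$
so that $\mathbb E\|x_t^+-x_t^-\|^2=p_t-q_t$.

The experiment is *stationary* if it comes from a stationary process $(x_t,w_t)_{t\in\mathbb Z}$, with $w_t$ in a Euclidean space and $\mathcal G_t=\sigma(w_s:s\le t)$. We then write $p,q$ for its errors. Define
$$V_T(X)=\sup\Big\{\sum_{t=1}^Tp_t:\ q_t\le C^2p_t\text{ for all }t\le T\Big\},\qquad V(X)=\sup\{p:\ q\le C^2p\}.$$
The first supremum is over all experiments on $X$, and the second is over stationary ones.

**Summary of contributions.**

1. Section 2 proves that $R_T=V_T$ for every class and horizon. Uncoupled players approach this value, so coordination brings no dimension-free gain.
2. Section 3 contains the main result: a single uncoupled rule $\mathcal A_{\rm cal}$ tracks every trackable invariant class. It also has a finite-time guarantee, which covers both the tame and the periodic problems of HSG (Section 4).
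3. Section 5 shows that chaos of the solution path, in the sense of positive entropy, is the only obstruction to tracking.

| Setting | Algorithm | Result |
|---|---|---|
| Known class | uncoupled, depends on $X$ | $R_T=V_T$ (Theorem 2.1) |
| Unknown invariant class | $\mathcal A_{\rm cal}$ | $\tau_T\le n\big(TV/(1-C^2)+o(T)\big)$ (Theorem 3.1) |
| Unknown smooth dynamics of gain below $1/C$ | $\mathcal A_{\rm cal}$ | $\tau_T=O(n)$ (Theorem 3.2) |
| All $\kappa$, or noisy signals | $\mathcal A_{\rm cal}$ | trackable iff zero entropy (Theorems 5.1, 5.2) |

*Table 1: Overview of results.*

### 1.1 Dynamic regret and calibration.

The usual route to tracking bounds dynamic regret against a chosen family of comparators. Our rule has no such family. Each player makes its own signal uncorrelated with every smooth function of its current action and recent history. We show that if the players nevertheless fail to track, then their transcript is itself an experiment that defeats every algorithm.

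### 1.2 Related work.

Slowly moving equilibria are studied by Duvocelle et al. (2023), Yan et al. (2023) and HSG. For bounded drift, Madden et al. (2021) prove a lower bound for linear-span methods and match it up to a constant by querying old functions again. Our model excludes such queries. Hall and Willett (2015) bound dynamic regret by the deviation from a nonexpansive dynamical model drawn from a given family.

Bastianello et al. (2024) obtain exact tracking from a known linear model of the variation. For quadratic costs, Van Scoy and Bianchin (2025) bound the rates of such methods. For quadratics with a fixed Hessian, van Weerelt et al. (2025) identify the linear model online. Bianchin and Van Scoy (2024) show that smooth finite-dimensional algorithms need an internal model. Our rule has growing memory, so their theorem does not apply to it.

Several ingredients are borrowed.

- The rule is a vector-valued form of kernel defensive forecasting (Vovk et al., 2005). See also Kakade and Foster (2008) and Foster and Hart (2021). We apply it to the tangent residual used by Cai et al. (2022).
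- The duality in Section 2 is in the spirit of Abernethy et al. (2009) and of the lossless S-procedure (Megretski and Treil, 1993).
- Thresholds that compare instability with feedback quality are known for linear plants with relative errors (Elia and Mitter, 2001; Fu and Xie, 2005) and for digital channels (Savkin, 2006).
- Section 5 uses an information inequality of the kind found in Martins and Dahleh (2008). The link between zero entropy and filtering goes back to Furstenberg (1967).

To our knowledge, the minimax formula for arbitrary classes, the universal rule attaining its threshold, and the entropy characterization of tracking are new.

## 2 Tracking a known class.

**Theorem 2.1.** For every class $X$ and every $T$, we have $R_T(X)=V_T(X)$. Moreover, for each $\varepsilon>0$ there is a one-player rule, independent of $n$, whose use by all players guarantees $\tau_T\le n(V_T(X)+\varepsilon)$ on instances in $X$.

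### 2.1 Duality implies uncoupled tracking.

We use the following case of the minimax theorem of Sion (1958). Suppose a function is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex and continuous in a second variable ranging over a convex set. Then maximization in the first variable commutes with taking the infimum in the second.

*Proof of the upper bound.* Let $\pi$ range over the weakly compact set of laws of $(x,y)\in X\times K^T$. Let $\lambda\in[0,\infty)^T$, and let $\varphi$ range over tuples of continuous maps $\varphi_t:K^{t-1}\to K$. Define
$$H(\pi,\lambda,\varphi)=\mathbb E_\pi\sum_{t=1}^T\Big[(1+\lambda_tC^2)\|\varphi_t(y_{<t})-x_t\|^2-\lambda_t\|y_t-x_t\|^2\Big].$$
Each $\pi$ defines an experiment with $\mathcal G_t=\sigma(y_1,\dots,y_t)$. Continuous maps are dense in $L^2$ and projection onto $K$ is nonexpansive, so
$$\bar H(\pi,\lambda):=\inf_\varphi H=\sum_tp_t+\sum_t\lambda_t\big(C^2p_t-\mathbb E_\pi\|y_t-x_t\|^2\big).$$
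This is affine in $\lambda$. As an infimum of continuous affine functions of $\pi$, it is concave and upper semicontinuous in $\pi$. Two applications of Sion's theorem give
$$\inf_{\lambda,\varphi}\max_\pi H=\inf_\lambda\max_\pi\bar H=\max_\pi\inf_\lambda\bar H\le V_T(X).$$
Indeed, the last infimum is $-\infty$ unless $\mathbb E\|y_t-x_t\|^2\le C^2p_t$ for all $t$. In that case it equals $\sum_tp_t$, and $q_t\le C^2p_t$ for all $t$.

Fix $\lambda,\varphi$ with $H\le V_T+\varepsilon$ for all $\pi$, and hence for all point masses. Player $i$ plays $Z_t^i=\varphi_t(y^i_{<t})$, where $y_t^i=Z_t^i-\eta g_t^i\in K$. Summing over the players gives
$$\tau_T+\sum_t\lambda_t\Big(C^2\|Z_t-Z_t^\star\|^2-\|Z_t-\eta g_t-Z_t^\star\|^2\Big)\le n(V_T+\varepsilon).$$
The second term on the left is nonnegative by (1). ∎

### 2.2 Tightness of analysis.

For the lower bound, each player receives an independent copy of an experiment. With many players, all queries can be answered using only the information that the experiments reveal. Appendix A proves the following statement.

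**Proposition 2.1.** Suppose that an experiment on $X$ satisfies $q_t=0$ or $q_t<C^2p_t$ for each $t\le T$, and let $\varepsilon>0$. If $n\ge n_0\log(2T)$, then every algorithm has an instance in $X$ with
$$\tau_T\ge n\sum_{t=1}^T(p_t-\varepsilon).$$
The operators are affine and vanish at their solutions. The number $n_0$ depends only on $\varepsilon,\mu,L,D$ and the set of pairs $\{(p_t,q_t)\}_{t\le T}$.

*Proof of the lower bound in Theorem 2.1.* Take an experiment with $q_t\le C^2p_t$ for $t\le T$. Enlarge its filtration by revealing the whole path at an independent, observed time $\theta$ with $\mathbb P(\theta>t)=(1-\delta)^t$. The errors become $(1-\delta)^{t-1}p_t$ and $(1-\delta)^tq_t$, so Proposition 2.1 applies. Let $\varepsilon,\delta\to0$. ∎

## 3 Tracking an unknown class.

### 3.1 The calibrated rule.

We describe one player and omit its index. Fix $o\in K$, and set $z_t=o$ and $r_t=0$ for $t\le0$. For $j\ge0$, define the windows
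$$s_t^j(z)=(z,z_{t-1},r_{t-1},\dots,z_{t-j},r_{t-j}),\qquad s_t^j=s_t^j(z_t).$$
Let $\mathcal T_K(z)$ be the tangent cone of $K$ at $z$.

> **Algorithm 1: $\mathcal A_{\rm cal}$.** For $t=1,2,\dots$:
>
> 1. Form the operator $\displaystyle S_t(z)=\sum_{u=1}^{t-1}\sum_{j\ge0}2^{-j-1}e^{-\|s_t^j(z)-s_u^j\|}\,r_u$.
> 2. Play the lexicographically smallest solution $z_t$ of $\mathrm{VIP}(S_t,K)$.
> 3. Receive the signal $g_t$ and store the residual $r_t=-\mathrm{Proj}_{\mathcal T_K(z_t)}(-g_t)$.

Since $S_t$ is continuous, a solution exists by Brouwer's theorem. The rule depends only on $K$. When $F_t(Z_t^\star)=0$, it can be run on raw signals, and the results of this section then require no knowledge of $\mu$ or $L$.

**Lemma 3.1.** For arbitrary signals, the following hold.

(a) $\|r_t\|\le\|g_t\|$, and $\langle g_t,z_t-x\rangle\le\langle r_t,z_t-x\rangle$ for all $x\in K$.

(b) For each $j$ and each smooth, compactly supported $f:\mathbb R^{m(2j+1)}\to\mathbb R^m$, there is a constant $B_f$ such that, for all $T$,
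$$\Big|\sum_{t=1}^T\langle r_t,f(s_t^j)\rangle\Big|\le B_f\Big(\sum_{t=1}^T\|r_t\|^2\Big)^{1/2}.$$

*Proof.* Projection onto a cone does not increase norms. By Moreau's decomposition, $r_t-g_t$ belongs to the normal cone of $K$ at $z_t$. This proves (a).

For (b), we have $-r_t\in\mathcal T_K(z_t)$, so step 2 gives $\langle S_t(z_t),r_t\rangle\le0$. Put $Q_j=\sum_{t,u=1}^Te^{-\|s_t^j-s_u^j\|}\langle r_t,r_u\rangle$. Then
$$\sum_j2^{-j-1}Q_j=\sum_t\|r_t\|^2+2\sum_t\langle S_t(z_t),r_t\rangle\le\sum_t\|r_t\|^2 .$$
On $\mathbb R^d$, the function $e^{-\|s\|}$ is the characteristic function of the Cauchy density $\rho(\omega)\propto(1+\|\omega\|^2)^{-(d+1)/2}$. Hence
$$Q_j=\int\Big\|\sum_te^{\mathrm i\langle\omega,s_t^j\rangle}r_t\Big\|^2\rho(\omega)\,d\omega\ge0,$$
and consequently $Q_j\le2^{j+1}\sum_t\|r_t\|^2$. Write $f(s)=\int e^{\mathrm i\langle\omega,s\rangle}\hat f(\omega)\,d\omega$. Cauchy–Schwarz proves (b) with $B_f^2=2^{j+1}\int\|\hat f\|^2/\rho$. This is finite because $\hat f$ decays faster than any polynomial. ∎

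By (a), inequality (1) remains true when the signals are replaced by the residuals.

### 3.2 One rule tracks every trackable class.

**Theorem 3.1.** For every invariant class $X$,
$$V(X)=\lim_{T\to\infty}\frac{R_T(X)}T\ \le\ \limsup_{T\to\infty}\ \sup_n\frac{\tau_T(\mathcal A_{\rm cal};X,n)}{nT}\ \le\ \frac{V(X)}{1-C^2}.$$
In particular, the following are equivalent:

1. $X$ is trackable.
2. No stationary experiment on $X$ has $p>0$ and $q\le C^2p$.
3. $\mathcal A_{\rm cal}$ achieves $\tau_T\le n\cdot o(T)$, uniformly over $n$ and over instances in $X$.

The proof turns long transcripts into stationary processes. Let $T_k\to\infty$. For each $k$, consider a random sequence $(x_t,z_t,r_t)_{t\ge1}$ with $x\in X$, $z_t\in K$ and
$$\frac1{T_k}\sum_{t=1}^{T_k}\mathbb E\|r_t\|^2\le G^2, \tag{2}$$
where $G$ does not depend on $k$. Pad the sequence with $(o,o,0)$ for $t\le0$. For a function $\Phi$ of finitely many coordinates of nonpositive index, let $\mathrm{avg}_k\Phi$ be its expectation on the sequence shifted by an independent uniform time in $\{1,\dots,T_k\}$.

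**Lemma 3.2.** There are a subsequence and a stationary process $(x_t,z_t,r_t)_{t\in\mathbb Z}$, with $(x_t)_{t\ge1}\in X$ almost surely, such that for continuous $\Phi$:

- $\mathrm{avg}_k\Phi\to\mathbb E\Phi$ if $|\Phi|\le c(1+\|r_0\|)$ for some constant $c$;
- $\liminf_k\mathrm{avg}_k\Phi\ge\mathbb E\Phi$ if $\Phi\ge0$.

*Proof.* Set $r_t=0$ for $t>T_k$, which changes none of the averages. Let $\pi_k$ be the law of the shifted sequence. Under $\pi_k$, every $r$-coordinate has second moment at most $G^2$. These laws are therefore tight, and a subsequence converges weakly.

A further shift changes $\pi_k$ by at most $1/T_k$ in total variation, so the limit is stationary. The closed event $\{(x_t)_{t\ge1}\in X\}$ has probability one under each $\pi_k$, and hence in the limit. The two assertions follow from uniform integrability and from the portmanteau theorem, respectively. ∎

We regard the limit as a stationary experiment with observations $w_t=(r_t,z_{t+1})$. Thus $\mathcal G_{-1}$ is generated by the windows $s_0^j$, $j\ge0$. Write $e_0=z_0-x_0$.

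**Lemma 3.3.** If each sequence $(z_t,r_t)$ is generated by $\mathcal A_{\rm cal}$, then the limit experiment satisfies
$$p\le\mathbb E\|e_0\|^2,\qquad \mathbb E\langle r_0,e_0\rangle\le\sqrt{\mathbb E\|r_0\|^2}\,\sqrt{p-q}.$$

*Proof.* The first inequality holds because $z_0$ is $\mathcal G_{-1}$-measurable.

Lemma 3.1(b) and (2) give $|\mathrm{avg}_k\langle r_0,f(s_0^j)\rangle|\le B_fG/\sqrt{T_k}$. Thus $\mathbb E\langle r_0,f(s_0^j)\rangle=0$ for all $j$ and all test functions $f$, which implies $\mathbb E[r_0\mid\mathcal G_{-1}]=0$. Now decompose
$$e_0=(z_0-x_0^-)+(x_0^--x_0^+)+(x_0^+-x_0).$$
The first term is $\mathcal G_{-1}$-measurable, so it is orthogonal to $r_0$. The third is orthogonal to $r_0$ because $r_0$ is $\mathcal G_0$-measurable. The second has mean square $p-q$, and Cauchy–Schwarz concludes the proof. ∎

*Proof of Theorem 3.1.* We begin with the last inequality. Choose horizons $T_k\to\infty$ and $n_k$-player instances along which $\tau_{T_k}/(n_kT_k)$ tends to the limit superior in the statement. Call this value $\mathcal E$.

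Apply Lemma 3.2 to the solution path, actions and residuals of a uniformly random player. Condition (2) holds with $G=2D/\eta$, by (1). In the limit,
$$\mathbb E\|e_0\|^2=\mathcal E,\qquad \mathbb E\|e_0-\eta r_0\|^2\le C^2\mathcal E .$$
Expand the square, then use Lemma 3.3 and $2ab-a^2\le b^2$:
$$(1-C^2)\,\mathcal E\le2\eta\,\mathbb E\langle r_0,e_0\rangle-\eta^2\,\mathbb E\|r_0\|^2\le p-q. \tag{3}$$
Since $p\le\mathcal E$, inequality (3) implies $q\le C^2p$. Hence $p\le V(X)$, and (3) yields $(1-C^2)\mathcal E\le V(X)$.

It remains to prove that $V_T/T\to V$, since the other claims then follow from Theorem 2.1 and the definition of $R_T$. Restricting to stationary experiments gives $V_T\ge TV$.

Conversely, choose $T_k$ along which $V_T/T$ tends to its limit superior, and experiments within $1$ of the suprema $V_{T_k}$. Apply Lemma 3.2 with $z_t=x_t^-$ and $r_t=x_t^--x_t^+$. The identities $\mathbb E\langle z_t-x_t,f(s_t^j)\rangle=0$ pass to the limit. In the limit experiment, therefore, $z_0=x_0^-$ and $p=\lim_kV_{T_k}/T_k$. Since $z_0-r_0$ is $\mathcal G_0$-measurable,
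$$q\le\mathbb E\|z_0-r_0-x_0\|^2\le C^2p .$$
Thus $p\le V$. ∎

The factor $1/(1-C^2)$ is exactly the price of not knowing the class.

**Proposition 3.1.** For the gradient family, there are an interval $K$ and invariant classes $X_+,X_-$ with $V(X_\pm)=1$ such that, for every algorithm $\mathcal A$ and every $T$,
$$\max_\pm\ \frac{\tau_T(\mathcal A;X_\pm,2)}{2T}\ge\frac1{1-C^2}.$$

See Appendix B.1 for the proof.

### 3.3 Constant tracking error under smooth dynamics.

The same rule has a finite-time guarantee when the solutions approximately follow a smooth recurrence.

**Definition 3.1 (Model).** A *model* with memory $\ell$ and gain $\gamma\ge1$ is a $C^\infty$ map $\psi:(\mathbb R^m)^\ell\to\mathbb R^m$ with the following property. Writing $(\Psi y)_t=\psi(y_{t-1},\dots,y_{t-\ell})$, for all sequences $y,y'$ and all $T$,
$$\sum_{t=1}^T\|(\Psi y)_t-(\Psi y')_t\|^2\le\gamma^2\sum_{t=1-\ell}^T\|y_t-y'_t\|^2 .$$
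The *misfit* of an instance with solution paths $x^1,\dots,x^n$ is $M_T=\sum_i\sum_{t=\ell+1}^T\|x_t^i-(\Psi x^i)_t\|^2$.

**Theorem 3.2.** Let $\psi$ be a model with $\gamma C<1$, and let $0<\varepsilon<1-\gamma C$. There is a constant $c_0$, independent of $n$, $T$ and the instance, such that $\mathcal A_{\rm cal}$ guarantees
$$\tau_T\le\frac{M_T}{(1-\gamma C-\varepsilon)^2}+c_0n .$$

The rule does not know $\psi$, so the bound holds for all models at once. The proof is in Appendix B.2. Its idea is that, by calibration, the correction $-\eta r_t$ improves every smooth predictor by nearly as much as it improves $z_t$. If $\tau_T$ were too large, alternating this correction with $\Psi$ would produce a predictor with negative error.

## 4 Application examples.

All three examples use $\mathcal A_{\rm cal}$ unchanged. In a strongly monotone game, each player needs only its own payoff gradient.

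**Example 4.1 (Tame problems).** For $(\Psi y)_t=y_{t-1}$, the gain is $1$ and the misfit is the quadratic path length $P_T^\star=\sum_{t=2}^T\|Z_t^\star-Z_{t-1}^\star\|^2$. Hence
$$\tau_T\le(1-C-\varepsilon)^{-2}P_T^\star+c_0n .$$
Up to $\varepsilon$, this is the leading term of Theorem 2.1 of HSG.

**Example 4.2 (Periodic solutions).** If the solutions have period $k$, take $(\Psi y)_t=y_{t-k}$. Then $M_T=0$, so the tracking error is bounded and $Z_t-Z_t^\star\to0$. The constant bound of HSG needs an upper bound on the period, one evaluation per candidate period, and coordination. None of these is needed here. Their result does allow unbounded domains and has explicit dependence on $k$.

**Example 4.3 (Incommensurate seasons).** Suppose that $Z_t^\star=\sum_{\zeta\in\Omega}a_\zeta\zeta^t$, where $\Omega$ is an unknown finite subset of the unit circle, closed under conjugation. By simultaneous approximation, choose $k\ge1$ with every $\zeta^k$ close to $1$. Let $Q$ be the real polynomial of degree less than $|\Omega|$ with $Q(\zeta)=(1-\zeta^k)/\zeta$ on $\Omega$.

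Write $w^k+wQ(w)=\sum_{j\ge1}h_jw^j$. This polynomial equals $1$ on $\Omega$, so $(\Psi y)_t=\sum_jh_jy_{t-j}$ has zero misfit. Its gain is at most $\sum_j|h_j|$, which can be made arbitrarily close to $1$. The tracking error is therefore bounded at every condition number.

## 5 The only obstruction: chaos.

### 5.1 Notation.

Throughout this section, $X$ is an invariant class. Its *critical contraction factor* is
$$C_\star(X)=\inf\big\{\sqrt{q/p}:\ \text{stationary experiments on }X\text{ with }p>0\big\},$$
with $C_\star=1$ if there is no such experiment. By Theorem 3.1, $\mathcal A_{\rm cal}$ tracks $X$ when $C<C_\star$. When $C>C_\star$, Proposition 2.1 gives constants $c,n_0>0$ such that every algorithm has worst-case error at least $cnT$ for all $n\ge n_0\log(2T)$.

Let $\mathcal N(T,\varepsilon)$ be the least size of a subset of $K^T$ such that every $x\in X$ is within $\varepsilon$ of one of its elements at all times $t\le T$. The topological entropy of the shift on $X$ is
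$$h(X)=\lim_{\varepsilon\to0}\limsup_{T\to\infty}T^{-1}\log\mathcal N(T,\varepsilon).$$
We use the variational principle in the following form (Walters, 1982, Chapters 4 and 8). The number $h(X)$ is the supremum, over stationary processes in $X$ and finite Borel partitions of $K$, of the entropy rate of the sequence of cells visited.

### 5.2 Entropy and tracking.

**Theorem 5.1.** We have $C_\star(X)\le e^{-h(X)/m}$. If $h(X)=0$, then $p=q$ in every stationary experiment. Consequently, $X$ is trackable at every condition number if and only if $h(X)=0$.

*Proof.* Suppose first that $h(X)=0$. The martingale differences $\Delta_t=x_t^+-x_t^-$ satisfy $\|\Delta_t\|\le D$ and $\mathbb E\langle\Delta_t,x_t-o\rangle=p-q$. Let $u$ range over a minimal $\varepsilon$-cover. The Azuma–Hoeffding bound on the expected maximum of finitely many martingales gives
$$T(p-q)\le TD\varepsilon+\mathbb E\max_u\sum_{t=1}^T\langle\Delta_t,u_t-o\rangle\le TD\varepsilon+D^2\sqrt{2T\log\mathcal N(T,\varepsilon)} .$$
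Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$. This gives $p=q$.

Now let $0<h'<h(X)$. Choose a two-sided stationary process in $X$ and a partition whose cell sequence $(a_t)$ has entropy rate greater than $h'$. Observe $w_t=x_t+\sigma\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors.

As $\sigma\to0$, the conditional entropy $H(a_1\mid w_1)$ tends to zero. To see this, approximate the cells from inside by disjoint compact sets and apply Fano's inequality. For all small $\sigma$ and all $T$, the mutual information thus satisfies
$$I(x_{1:T};w_{1:T})\ge H(a_{1:T})-T\,H(a_1\mid w_1)\ge Th'.$$

Let $p^{(t)}$ be the least mean-square error in predicting $x_t$ from $w_1,\dots,w_{t-1}$. Stationarity and martingale convergence give $p^{(t)}\to p$. The chain rule and the Gaussian maximum-entropy bound give
$$I(x_{1:T};w_{1:T})\le\sum_{t=1}^T\frac m2\log\Big(1+\frac{p^{(t)}}{m\sigma^2}\Big).$$
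Hence $1+p/(m\sigma^2)\ge e^{2h'/m}$, and in particular $p>0$.

The estimator $x_0^-+\frac{p}{p+m\sigma^2}(w_0-x_0^-)$ shows that $q\le p/\big(1+p/(m\sigma^2)\big)$. Therefore $q/p\le e^{-2h'/m}$. Let $h'\uparrow h(X)$. ∎

Positive entropy implies Li–Yorke chaos (Blanchard et al., 2002). Thus $\mathcal A_{\rm cal}$ can fail only on classes that are chaotic in the sense used by HSG. Under noise, the same dichotomy already holds with one player.

**Theorem 5.2.**

(a) Let $h(X)=0$. Let $(F_t)$ be a sequence of continuous $\mu$-strongly monotone operators whose solution paths lie in $X$. Run $\mathcal A_{\rm cal}$ on random signals satisfying $\mathbb E[g_t\mid g_1,\dots,g_{t-1}]=F_t(Z_t)$ and $\mathbb E\|g_t\|^2\le nG^2$. Then $\mathbb E\tau_T\le n\cdot o(T)$, uniformly over $n$ and over such problems.

(b) Let $h(X)>0$, $n=1$ and $F_t(z)=z-x_t$. Suppose the evaluations carry independent $N(0,\sigma^2I)$ noise, for any $\sigma>0$. There is $c>0$ such that every algorithm has $\sup_{x\in X}\mathbb E\tau_T\ge cT$ for all $T$.

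*Proof.* (a) Strong monotonicity, unbiasedness and Lemma 3.1(a) give
$$\mu\,\mathbb E\|Z_t-Z_t^\star\|^2\le\mathbb E\langle g_t,Z_t-Z_t^\star\rangle\le\mathbb E\langle r_t,Z_t-Z_t^\star\rangle .$$
Suppose that $\mathbb E\tau_{T_k}/(n_kT_k)\to\mathcal E$ along a sequence of problems with $T_k\to\infty$. Apply Lemmas 3.2 and 3.3 to a uniformly random player. They give $\mu\mathcal E\le G\sqrt{p-q}$, which is zero by Theorem 5.1.

(b) The feedback is equivalent to the observations $w_t$ in the preceding proof. For the stationary process chosen there, $p>0$ when $\sigma$ is small. Adding noise cannot decrease $p$, so $p>0$ for every $\sigma>0$. Every algorithm has expected squared error at least $p$ in each round. ∎

Part (a) covers the orbit closures of almost periodic paths, of chirps such as $\cos(\alpha t^2)$, and of the Thue–Morse sequence.

### 5.3 Examples of chaotic solution paths.

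For a continuous map $f:K\to K$, let $X_f$ be the class of its orbits. If $f$ is $\gamma$-Lipschitz with $\gamma\ge1$, then predicting $x_1$ by $f(x_0^+)$ gives $p\le\gamma^2q$. Thus
$$1/\gamma\le C_\star(X_f)\le e^{-h(X_f)/m}. \tag{4}$$

**Example 5.1 (Tent maps).** For $1<s\le2$, the map $f(x)=s\min(x,1-x)$ on $[0,1]$ has entropy $\log s$ (Misiurewicz and Szlenk, 1980). By (4), $C_\star=1/s$. For $s=2$ and the gradient family, $\mathcal A_{\rm cal}$ tracks these chaotic minimizers when $\kappa<3$, and no algorithm does when $\kappa>3$.

**Example 5.2 (Logistic map).** The map $f(x)=4x(1-x)$ is conjugate to the tent map of slope $2$, yet $C_\star(X_f)=1/4$ (Appendix C). Its critical condition number in the gradient family is $5/3$. Entropy therefore decides whether a threshold exists, but does not determine its value.

Below this threshold, the total error of $\mathcal A_{\rm cal}$ is bounded. This follows from Theorem 3.2, since $f$ has smooth extensions to $\mathbb R$ with Lipschitz constant arbitrarily close to $4$.

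## 6 Discussion, limitations and future work.

For invariant classes, neither coordination nor a model of the time variation enlarges the set of trackable problems. What matters is how the contraction factor $C$ compares with one number $C_\star(X)$ attached to the motion.

The lower bounds of Section 2 concern dimension-free guarantees, with the number of players allowed to grow with the horizon. We do not determine the exact-feedback threshold for a fixed number of players and an infinite horizon. We also assume compact action sets and strong monotonicity.

Theorem 3.1 gives no rate, and $c_0$ in Theorem 3.2 may grow rapidly with the memory of the model. Although $\mathcal A_{\rm cal}$ uses one evaluation per round, each player stores its history and solves an $m$-dimensional VI that need not be monotone. Efficient versions with good constants remain open.

## References

- J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin (2009). A stochastic view of optimal regret through minimax duality. *COLT*.
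- N. Bastianello, R. Carli, S. Zampieri (2024). Internal model-based online optimization. *IEEE Trans. Automat. Control* 69.
- G. Bianchin, B. Van Scoy (2024). The internal model principle of time-varying optimization. arXiv:2407.08037.
- F. Blanchard, E. Glasner, S. Kolyada, A. Maass (2002). On Li–Yorke pairs. *J. Reine Angew. Math.* 547.
- Y. Cai, A. Oikonomou, W. Zheng (2022). Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*.
- B. Duvocelle, P. Mertikopoulos, M. Staudigl, D. Vermeulen (2023). Multiagent online learning in time-varying games. *Math. Oper. Res.* 48.
- N. Elia, S. Mitter (2001). Stabilization of linear systems with limited information. *IEEE Trans. Automat. Control* 46.
- D. Foster, S. Hart (2021). Forecast hedging and calibration. *J. Political Economy* 129.
- M. Fu, L. Xie (2005). The sector bound approach to quantized feedback control. *IEEE Trans. Automat. Control* 50.
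- H. Furstenberg (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory* 1.
- H. Hadiji, S. Sachs, C. Guzmán (2024). Tracking solutions of time-varying variational inequalities. arXiv:2406.14059.
- E. Hall, R. Willett (2015). Online convex optimization in dynamic environments. *IEEE J. Sel. Topics Signal Process.* 9.
- S. Kakade, D. Foster (2008). Deterministic calibration and Nash equilibrium. *J. Comput. System Sci.* 74.
- L. Madden, S. Becker, E. Dall'Anese (2021). Bounds for the tracking error of first-order online optimization methods. *J. Optim. Theory Appl.* 189.
- N. Martins, M. Dahleh (2008). Feedback control in the presence of noisy channels: "Bode-like" fundamental limitations of performance. *IEEE Trans. Automat. Control* 53.
- A. Megretski, S. Treil (1993). Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control* 3.
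- M. Misiurewicz, W. Szlenk (1980). Entropy of piecewise monotone mappings. *Studia Math.* 67.
- A. Savkin (2006). Analysis and synthesis of networked control systems: topological entropy, observability, robustness and optimal control. *Automatica* 42.
- M. Sion (1958). On general minimax theorems. *Pacific J. Math.* 8.
- B. Van Scoy, G. Bianchin (2025). Temporal variabilities limit convergence rates in gradient-based online optimization. arXiv:2510.12512.
- W. van Weerelt, L. Zhang, S. Zhang, N. Bastianello (2025). Self-identifying internal model-based online optimization. arXiv:2511.20411.
- V. Vovk, A. Takemura, G. Shafer (2005). Defensive forecasting. *AISTATS*.
- P. Walters (1982). *An Introduction to Ergodic Theory*. Springer.
- Y.-H. Yan, P. Zhao, Z.-H. Zhou (2023). Fast rates in time-varying strongly monotone games. *ICML*.

## A Proofs for Section 2.

**Lemma A.1.** Let $e\ne0$. There is a linear operator $A$ in the relevant family with $Ae=g$ in each of these cases:

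- monotone family: $\langle g,e\rangle\ge\mu\|e\|^2$ and $\|g\|\le L\|e\|$;
- gradient family: $\|e-\eta g\|\le C\|e\|$.

*Proof.* In the first case, write $g=ae+w$ with $w\perp e$, and set $A=aI+(we^\top-ew^\top)/\|e\|^2$. Its symmetric part is $aI$ with $a\ge\mu$, and its norm is $\|g\|/\|e\|$.

In the second case, a suitable multiple of a reflection is a symmetric matrix $B$ with $Be=e-\eta g$ and $\|B\|\le C$. Then $A=(I-B)/\eta$ has spectrum in $[(1-C)/\eta,(1+C)/\eta]=[\mu,L]$. ∎

*Proof of Proposition 2.1.* Take $n$ independent copies of the experiment. Stack their variables $x_t,x_t^-,x_t^+$ into $Z_t^\star,Z_t^-,Z_t^+$, and let $(\mathcal H_t)$ be the joint filtration.

**Simulation.** Run the algorithm, answering its query $Z_t$ with $\Gamma_t(Z_t-Z_t^+)$, where $\Gamma_t(0)=0$ and otherwise
$$\Gamma_t(u)=\begin{cases}\mu u&\text{if }q_t=0,\\ u/\eta&\text{if }q_t>0,\text{ gradient family},\\ L_t\sqrt{\|u\|^2+nq_t}\;u/\|u\|&\text{if }q_t>0,\text{ monotone family}.\end{cases}$$
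In the last case, choose $L_t<L$, as a function of $(p_t,q_t)$, such that $L_t\sqrt{1-q_t/p_t}>\mu$. This is possible because $1-q_t/p_t>\kappa^{-2}$. By induction, $Z_t$ is $\mathcal H_{t-1}$-measurable.

**Concentration.** For a given $t$, put
$$a=Z_t-Z_t^-,\qquad b=Z_t^--Z_t^+,\qquad v=Z_t^+-Z_t^\star,\qquad u=a+b,\qquad e=u+v .$$
Given $\mathcal H_{t-1}$, the vector $a$ is fixed, and the blocks of $b$ are independent, centered and of norm at most $D$. Given $\mathcal H_t$, the same is true of $u$ and $v$, respectively. For $\alpha>0$, Hoeffding's inequality shows that each of
$$\big|\|v\|^2-nq_t\big|\le\alpha n,\qquad \|b\|^2\ge n(p_t-q_t-\alpha),$$
$$\langle a,b\rangle^2\le\alpha n\|a\|^2,\qquad \langle u,v\rangle^2\le\alpha n\|u\|^2$$
fails with probability at most $2e^{-cn}$, where $c=c(\alpha,D)>0$.

If $8Te^{-cn}<1$, there is an outcome on which all these inequalities hold for all $t\le T$, and on which $v=0$ whenever $q_t=0$. Fix such an outcome. Then
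$$\|u\|^2\ge\|a\|^2-2\sqrt{\alpha n}\,\|a\|+\|b\|^2\ge n(p_t-q_t-2\alpha). \tag{5}$$

**Realization.** If $q_t=0$, then $e=u$. The matrix $A_t=\mu I$ satisfies $A_te=\Gamma_t(u)$, and $\|e\|^2\ge n(p_t-2\alpha)$.

If $q_t>0$, then $p_t>q_t$. Put $\varrho^2=\|u\|^2+nq_t$. Below, $o(1)$ refers to $\alpha\to0$ and is bounded in terms of $\alpha,p_t,q_t$ alone. The concentration inequalities and (5) give
$$\|e\|^2=(1+o(1))\varrho^2,\qquad \langle u,e\rangle=(1+o(1))\|u\|^2,$$
$$\varrho^2\ge n(p_t-2\alpha),\qquad \|u\|^2/\varrho^2\ge1-q_t/p_t-o(1).$$
In the gradient family, it follows that
$$\|e-\eta\Gamma_t(u)\|^2=\|v\|^2\le(q_t/p_t+o(1))\|e\|^2 .$$
In the monotone family, it follows that
$$\|\Gamma_t(u)\|=(L_t+o(1))\|e\|,\qquad \langle\Gamma_t(u),e\rangle\ge\big(L_t\sqrt{1-q_t/p_t}-o(1)\big)\|e\|^2 .$$
Choose $\alpha$ small enough for each of the finitely many pairs $(p_t,q_t)$. Then $\|e\|^2\ge n(p_t-\varepsilon)$ in every round, and Lemma A.1 supplies an operator $A_t$ in the family with $A_te=\Gamma_t(u)$.

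Define $F_t(Z)=A_t(Z-Z_t^\star)$, with $A_t=\mu I$ for $t>T$. This instance is in $X$. By induction, the first $T$ rounds of the algorithm on it coincide with the simulation, which proves the bound. ∎

## B Proofs for Section 3.

### B.1 Proof of Proposition 3.1.

Let $\beta=C/\sqrt{1-C^2}$, $K=[-\beta-1,\beta+1]$ and $X_\pm=[\pm\beta-1,\pm\beta+1]^{\mathbb N}$. Predicting the midpoint shows that $V(X_\pm)\le1$. Independent uniformly chosen endpoints, with $w_t=x_t$, give equality.

Write the query as $Z_t=a(1,1)+b(1,-1)$, and choose $\sigma\in\{-1,1\}$ with $\sigma b\le0$. For $\theta\in\{-\beta,\beta\}$, set
$$Z_t^\theta=\theta(1,1)+\sigma(1,-1),\qquad Y_t=C^2a(1,1)+\sigma(1,-1).$$
Since $\theta^2=C^2(\theta^2+1)$,
$$\tfrac12\|Y_t-Z_t^\theta\|^2=(C^2a-\theta)^2\le C^2\big((a-\theta)^2+1\big)\le\tfrac12C^2\|Z_t-Z_t^\theta\|^2 .$$
By Lemma A.1, the answer $(Z_t-Y_t)/\eta$ is consistent with the solution $Z_t^\theta$ for both values of $\theta$. We obtain two instances, one in each class, with identical transcripts.

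In every round, the average of their squared errors is at least $2(a^2+\beta^2+1)\ge2/(1-C^2)$. ∎

### B.2 Proof of Theorem 3.2.

Compose $\psi$ with a smooth, bounded, $1$-Lipschitz map of $\mathbb R^m$ that fixes $K$ pointwise. This increases neither the gain nor the misfit. We may thus assume that the values of $\psi$ and the points of $K$ have norm at most some constant $B$.

Fix an integer $J>2/\varepsilon$, and fix $\delta>0$ with $\delta^2<1-C^2$ and $(\gamma+1)\delta\le\varepsilon/2$. Norms and inner products of arrays below sum over all players and all times $1\le t\le T$. Let $x$ be the array of solutions, padded by $o$ for $t\le0$, and let $E=\tau_T=\|z-x\|^2$. By (1) and Lemma 3.1(a),
$$\|z-x-\eta r\|^2\le C^2E,\qquad \eta\|r\|\le2\sqrt E. \tag{6}$$
Suppose for a contradiction that the claimed bound fails, with $c_0$ to be chosen. Then $E>c_0n$ and $\sqrt{M_T/E}<1-\gamma C-\varepsilon$.

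**Predictors.** For each player and all integer times, define
$$\varphi^0=z,\qquad \varphi^{j+1}=\Psi(\varphi^j-\eta r).$$
For $j\le J$, we have $z_t-\varphi_t^j=f_j(s_t^{J\ell})$, where $f_j$ is smooth and independent of the player, the time and the instance. These differences have norm at most $2B$.

Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$. Choose it equal to $1$ on windows whose actions lie in $K$ and whose residuals all have norm at most $\Lambda$. At most $J\ell\|r\|^2/\Lambda^2$ player–time pairs have $\chi(s_t^{J\ell})\ne1$. Apply Lemma 3.1(b) to $\chi f_j$ and Cauchy–Schwarz to the remainder:
$$|\langle r,z-\varphi^j\rangle|\le B_{\chi f_j}\sqrt n\,\|r\|+2B\sqrt{J\ell}\,\|r\|^2/\Lambda .$$
By (6) and $n<E/c_0$, choosing first $\Lambda$ and then $c_0$ large ensures $2\eta|\langle r,z-\varphi^j\rangle|\le\delta^2E$ for all $j\le J$.

**Descent.** Put $d_j=\|\varphi^j-x\|/\sqrt E$ and $c=1-C^2-\delta^2>0$. For $j\le J$,
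$$\|\varphi^j-\eta r-x\|^2=\|\varphi^j-x\|^2+\big(\|z-x-\eta r\|^2-E\big)+2\eta\langle r,z-\varphi^j\rangle\le(d_j^2-c)E .$$
In particular, $d_j\ge\sqrt c$. The gain inequality and the triangle inequality give
$$\|\varphi^{j+1}-x\|\le\gamma\|\varphi^j-\eta r-x\|+\sqrt{M_T}+2B(\gamma+1)\sqrt{\ell n}.$$
The last term covers the $\ell$ padded inputs and the misfit in the first $\ell$ rounds. Enlarge $c_0$ so that it is at most $\delta\sqrt E$. Then $d_{j+1}\le\Theta(d_j)$, where
$$\Theta(d)=\gamma\sqrt{d^2-c}+1-\gamma C-\varepsilon+\delta .$$
Since $\sqrt{1-c}\le C+\delta$, we have $\Theta(1)\le1-\varepsilon/2$. Since $\gamma\ge1$, the function $\Theta(d)-d$ is increasing on $[\sqrt c,\infty)$. Starting from $d_0=1$, induction gives $d_j\le1-j\varepsilon/2$ for $j\le J$. Thus $d_J<0$, a contradiction. ∎

## C Proof for Example 5.2.

The logistic map is $4$-Lipschitz, so $C_\star\ge1/4$ by (4).

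For the converse, fix integers $1\le J<k$. Mark the times in a uniformly random residue class modulo $k$. Let the $a_t$ be independent fair bits at marked times, and let $a_t=0$ otherwise. The backward contractions
$$\theta_t=\theta_{t+1}/2\ \text{ if }a_t=0,\qquad \theta_t=1-\theta_{t+1}/2\ \text{ if }a_t=1$$
determine a unique sequence $(\theta_t)_{t\in\mathbb Z}$ in $[0,1]$. The process $x_t=\sin^2(\pi\theta_t/2)$ is stationary and satisfies $x_{t+1}=4x_t(1-x_t)$. Let the observations be $w_t=(\mathbf 1\{t\text{ is marked}\},a_{t+J})$.

If $t+j$ is marked, with $0\le j<k$, then
$$x_t=a_{t+j}\sin^2(\pi2^{-j-1})+O(2^{-k}),$$
uniformly in $j$. The past observations determine the marked times. The bit $a_{t+j}$ is known at time $t$ exactly when $j\le J$, and at time $t-1$ exactly when $j<J$. Until then it is conditionally fair.

Put $v_j=\frac14\sin^4(\pi2^{-j-1})$. Letting $k\to\infty$ gives
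$$kp\to\sum_{j\ge J}v_j,\qquad kq\to\sum_{j>J}v_j .$$
Since $v_{j+1}/v_j\to1/16$, the ratio of the second limit to the first tends to $1/16$ as $J\to\infty$. Hence $C_\star\le1/4$. ∎
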